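# Polynomial-size DeepONets for Electrical Impedance Tomography: all bounded measurable conductivities in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a neural operator must be to invert planar Electrical Impedance Tomography (EIT) when only ellipticity bounds are known in the interior. The conductivity may be anisotropic and merely measurable. On this class the data determine the medium only up to a change of variables, and stably only in the sense of homogenization, so we learn its representation in harmonic coordinates. We prove that a ReLU DeepONet reaches accuracy $\varepsilon$ from complete electrode data, uniformly over the whole class. The number of electrodes, the network size and the number of training samples are all polynomial in $1/\varepsilon$. The network implements the truncated D-bar method. We prove that this method converges, in the sense of homogenization, for every bounded measurable conductivity, at an algebraic rate that depends only on the ellipticity. The main tool is a Schwarz lemma for zero-free solutions of the D-bar equation.

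## 1 Introduction

EIT images the interior of a body from currents and voltages recorded at electrodes on its surface. It is cheap and fast, and is used to monitor the lungs and the brain. The media it has to image are rough. Conductivity jumps at unknown organ boundaries, is anisotropic in muscle and white matter, and has structure on scales that no device resolves.

Neural operators are now often trained to perform this inversion. Abhishek and Strauss [1] proved a universal approximation theorem for DeepONets in this setting. They assume that the conductivity lies in a known finite-dimensional space of piecewise analytic functions, and their size bound is exponential in the number of electrodes. This leaves open whether a network of feasible size exists, and how much must be known about the medium. We answer both questions in the plane.

1. A DeepONet of size polynomial in $1/\varepsilon$ inverts electrode data to accuracy $\varepsilon$ for **all** uniformly elliptic measurable conductivities with a known boundary layer (Theorem 1). No smoothness, modulus of continuity, isotropy or small contrast is assumed.
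2. The truncated D-bar method converges on the same class at a uniform algebraic rate (Theorem 2).
3. Polynomially many training pairs suffice for every distribution of conductivities (Corollary 3), and polynomially many electrodes are necessary (Proposition 4).

We first describe the model and earlier work. Section 2 sets up the learning problem, Section 3 estimates each source of error, and Section 4 assembles the network. Two auxiliary lemmas are proved in the Appendix.

### 1.1 Mathematical preliminaries and the EIT problem

We identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb D$ be the unit disc and $\Omega=\{|z|<\varrho\}$ with $\varrho>1$. For $K>1$, let $\mathcal M_K$ be the set of measurable symmetric matrix fields on $\mathbb C$ with $K^{-1}\le\sigma\le K$. The admissible conductivities are
$$\Gamma_K=\{\sigma\in\mathcal M_K:\ \sigma=\mathrm{Id}\text{ outside }\mathbb D\}.$$

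The Neumann-to-Dirichlet operator is observed through the complete electrode model [29]. Divide $\partial\Omega$ into $M$ equal arcs, let $E_m$ be the middle half of the $m$-th arc, and fix a contact impedance $\lambda_0>0$. Given currents $I_m$ with zero sum, the potential solves $\nabla\cdot\sigma\nabla u=0$ with
$$u+\lambda_0\partial_\nu u=W_m\ \text{on }E_m,\qquad \int_{E_m}\partial_\nu u=I_m,\qquad \partial_\nu u=0\ \text{off the electrodes},\tag{1}$$
where $\sum W_m=0$. Write $W=\mathsf R_M(\sigma)I$ and $\tilde{\mathsf R}_M(\sigma)=\mathsf R_M(\sigma)-\mathsf R_M(\mathrm{Id})$.

Throughout, $C$ is a large and $\theta$ a small positive constant. They depend only on $K,\varrho,\lambda_0$ and may change from line to line.

Let $J$ be rotation by $\pi/2$. We call $f\in H^1_{\rm loc}$ *$\sigma$-holomorphic* if $\nabla\operatorname{Im}f=J\sigma\nabla\operatorname{Re}f$. Equivalently $\bar\partial f=\mathcal B\,\partial f$, where $\mathcal B(z)$ is real-linear, has norm at most $q=\frac{K-1}{K+1}$, and vanishes where $\sigma=\mathrm{Id}$. Such maps are $K$-quasiregular and form a real vector space. The Cauchy transform is $\mathcal C\omega=\frac1{\pi z}*\omega$, and $\mathcal S=\partial\mathcal C$ is an isometry of $L^2$. We use three standard facts [5].

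* **(Q1)** A nonconstant locally quasiregular map is a holomorphic function composed with an orientation-preserving homeomorphism. In particular it obeys the argument principle.
* **(Q2)** A $K$-quasiconformal map $\Phi$ of $\mathbb C$ satisfies $|\Phi(z)-\Phi(z_0)|\le C\max(t^K,t^{1/K})|\Phi(z_1)-\Phi(z_0)|$ when $|z-z_0|=t|z_1-z_0|$. Those fixing $0$ and $1$ form a compact family, bounded in $W^{1,p}_{\rm loc}$ for some $p=p(K)>2$.
* **(Q3)** Call a $K$-quasiconformal map $\varphi$ *principal* if it is conformal outside $\mathbb D$ and equals $z+O(1/z)$. Then $|\varphi(z)-z|\le3\min(1,1/|z|)$, and with $r=|z-z'|$,
$$C^{-1}\min(r,r^K)\le|\varphi(z)-\varphi(z')|\le C\max(r,r^{1/K}).$$

We also use that $\mathcal M_K$ is sequentially compact for H-convergence. Under this convergence Dirichlet energies converge, and weak limits of solutions and their fluxes solve the limit equation [19].

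### 1.2 Related research

Uniqueness for bounded measurable planar conductivities is due to Astala and Päivärinta [7], and to Astala, Lassas and Päivärinta [6] in the anisotropic case. Stability in $L^2$ requires a uniform modulus of continuity [12, 16]. Without one, qualitative stability in the sense of homogenization was studied in [2, 15]. In three dimensions a recent preprint gives nonuniqueness for bounded measurable conductivities [28].

DeepONets were introduced in [24]. Qualitative approximation theorems for the inverse map of EIT appear in [1, 11, 13]. Quantitative bounds for the forward map, under smoothness and smallness assumptions, are given in [22]. General Lipschitz operators require exponential size [23], so a stability estimate alone cannot give Theorem 1.

The D-bar method comes from Nachman [26] and underlies learned methods such as [18]. Its convergence was proved for $C^2$ conductivities in [21], and the scattering theory extends to $\log\gamma\in H^1$ [27]. Numerical evidence that it also works for discontinuous conductivities is given in [8].

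We borrow several ideas. Section 3.1 is essentially contained in [6, 7], and the use of the argument principle in the spectral variable is from [7]. Generating pairs are due to Bers [10]. Choosing a scale at which subadditive energies nearly stabilize is standard in homogenization [4]. Harmonic coordinates were proposed as a gauge for EIT in [14], and passing from electrode data to continuum data is studied in [17]. The new step is Proposition 8. It is a quantitative relative of the Gleason–Kahane–Żelazko theorem [20], which recognizes point evaluations by the fact that they do not vanish on exponentials.

## 2 The Learning Problem

No method recovers $\sigma$ in $L^2$ uniformly on $\Gamma_K$. Changes of variables that fix the boundary leave the data unchanged. Even scalar conductivities can stay apart in $L^2$ while having the same homogenized limit. We choose a target that removes these two obstructions.

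For $c\in\mathbb C$, the function $f^c=cz+\mathcal C(\mathrm{Id}-\mathcal{BS})^{-1}\mathcal Bc$ is the unique $\sigma$-holomorphic map of the form $cz+O(1/z)$. For $c\ne0$, the map $f^c/c$ is principal. By real-linearity in $c$,
$$f^c=\operatorname{Re}(cU)+i\operatorname{Im}(cV),\qquad \nabla V=iJ\sigma\nabla U .$$
The components of $U$ are the *harmonic coordinates*, that is, the potentials produced by two uniform fields. The map $V$ collects their stream functions.

For $z\ne z'$, the injective real-linear map $c\mapsto f^c(z)-f^c(z')$ takes a real value at some unit $c$. Hence $U$ satisfies the two-sided bound in (Q3), as well as $|U-z|\le3$. The same holds for $V$. So both are homeomorphisms of $\mathbb C$, and our target is
$$G_\sigma=V\circ U^{-1},\qquad |G_\sigma(y)-G_\sigma(y')|\le C\big(|y-y'|^{\theta}+|y-y'|\big).\tag{2}$$

This function encodes the conductivity. One has $\det DU>0$ a.e. [3], and a change of variables gives, in the sense of distributions,
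$$U_*\sigma:=\frac{DU\,\sigma\,DU^{t}}{\det DU}\circ U^{-1}=\operatorname{adj}DG_\sigma .$$
Thus a uniform error $\varepsilon$ in $G_\sigma$ gives the mean of $U_*\sigma$ over every pixel of side $h$ with error $O(\varepsilon/h)$. Together with $U|_{\partial\Omega}$, which is read off from the operator $T$ computed in Section 3.4, $G_\sigma$ determines $\sigma$ up to a change of variables fixing $\partial\Omega$. We approximate $G_\sigma$ on the square $Q_0=[-\varrho-3,\varrho+3]^2\supset U(\Omega)$.

As in [1], a DeepONet $\mathcal N$ has three parts.

* *Encoder:* the electrode measurement, which produces $\tilde{\mathsf R}_M(\sigma)$.
* *Approximator:* a ReLU branch network, which maps this matrix to coefficients $\beta_1,\dots,\beta_P$.
* *Reconstructor:* the sum $\sum_j\beta_j\tau_j(y)$, where $(\tau_j)$ is a ReLU trunk network.

The *size* of $\mathcal N$ is its number of neurons, inputs included, plus the total number of binary digits in its nonzero weights and biases.

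## 3 Main Approximation Theorems

For scalar $\gamma$, write $\omega_\gamma(t)=\sup_{|h|\le t}\|\gamma(\cdot+h)-\gamma\|_{L^1}$. This tends to $0$ with $t$ for every $\gamma\in\Gamma_K$.

**Theorem 1.** *(a) For every $0<\varepsilon<1/2$ there are $M\le\varepsilon^{-C}$ and a DeepONet $\mathcal N$ of size at most $\varepsilon^{-C}$ such that*
$$\big\|\mathcal N\big(\tilde{\mathsf R}_M(\sigma)+\mathsf E\big)-G_\sigma\big\|_{L^\infty(Q_0)}\le\varepsilon$$
*for all $\sigma\in\Gamma_K$ and all noise matrices with $\|\mathsf E\|\le\exp(-\varepsilon^{-C})$.*

*(b) Fix $A,\nu>0$. On the class of scalar $\gamma\in\Gamma_K$ with $\omega_\gamma(t)\le At^\nu$, the same holds with target $\gamma$ and norm $L^2(\Omega)$. Here $C$ also depends on $A$ and $\nu$.*

Part (b) covers the phantoms with unknown inclusions used in the experiments of [1]. The exponentially small noise level reflects the instability of EIT [25].

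The network is built on the D-bar method. Let $s(k)$ be the scattering transform defined in Lemma 5. For smooth scalar conductivities it is Nachman's $\mathbf t(k)/(4\pi\bar k)$. For $R\ge2$ and $w\in\mathbb C$, solve
$$\partial_{\bar k}m^\pm=\pm a_w\overline{m^\pm},\qquad a_w(k)=1_{|k|<R}\,s(k)e^{-2i\operatorname{Re}(kw)},\qquad m^\pm(w,\infty)=1.\tag{3}$$
The usual D-bar image is $\gamma_R(w)=m^+(w,0)^2$. We also put
$$\psi^\pm_w(k)=e^{ikw}\frac{m^\pm(w,k)}{m^\pm(w,0)},\qquad U_R(w)=-i\partial_k\psi_w^+(0),\qquad V_R(w)=-i\partial_k\psi^-_w(0).$$

**Theorem 2.** *Let $\sigma\in\Gamma_K$. The constants below depend only on $K$.*

*(a) $\gamma_R$ is smooth and positive, $\nabla V_R=iJ\gamma_R\nabla U_R$, and $|U_R(w)-w|\le C$.*

*(b) $\sup_{\mathbb C}|V_R-G_\sigma\circ U_R|\le CR^{-\theta}$. Moreover $|U_R(w)-U_R(w')|\le CR^{-\theta}$ when $|w-w'|\le2/R$.*

*(c) If $\sigma=\gamma$ is scalar, then*
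$$\sup_{\mathbb C}\big(|U_R-U|+|V_R-V|\big)\le C\big(R^{-1/2}+\omega_\gamma(R^{-1/2})\big)^\theta\longrightarrow0 .$$

Part (c) says that the potentials of the D-bar image converge uniformly and its currents converge as distributions. In particular, for every scalar $\gamma\in\Gamma_K$ and a.e. $z$,
$$\gamma(z)=\lim_{r\to0}\lim_{R\to\infty}\frac{\big|\int_{B(z,r)}\gamma_R\nabla\operatorname{Re}U_R\big|}{\big|\int_{B(z,r)}\nabla\operatorname{Re}U_R\big|}.$$

The error of the network splits into truncation, encoding, approximator and reconstruction errors. The truncation error is the hard one, and Sections 3.1–3.3 are devoted to it.

### 3.1 Exponential solutions

Let $\mathcal A$ be the holomorphic functions in $L^2(\mathbb D)$, viewed as a real Hilbert space, with orthogonal projection $\Pi$. For $h,p\in\mathcal A$ put
$$\omega_h=(\mathrm{Id}-\mathcal{BS})^{-1}\mathcal Bh,\qquad Th=\Pi\overline{\omega_h},\qquad \mathcal E_kp(z)=\frac1\pi\int_{\mathbb D}\partial_z\frac{e^{ik(z-\zeta)}-1}{z-\zeta}\,\overline{p(\zeta)}\,dA(\zeta).$$
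Then $\|T\|\le C$, and $\omega_h$ and $\overline{Th}$ have the same integrals against holomorphic functions. Hence $f=e^{ikz}\big(c+\mathcal C(e^{-ik\zeta}\omega_h)\big)$ satisfies
$$\bar\partial f-\mathcal B\partial f=\mathcal B\big(h-\mathcal E_kTh-ikce^{ikz}\big),\qquad e^{-ikz}f=c+\frac1{\pi z}\int_{\mathbb D}e^{-ik\zeta}\,\overline{Th}+O(z^{-2}).\tag{4}$$

**Lemma 5.** *For $k,c\in\mathbb C$ there is a unique $\sigma$-holomorphic map*
$$f_c(z,k)=e^{ikz}\Big(c+\frac{b(k)c+a(k)\bar c}{z}+O(z^{-2})\Big),$$
*and it is real-analytic in $k$. For $c\neq0$ we have $f_c=c\exp\Phi_c$, where $\Phi_c$ is continuous, $\Phi_c(\cdot,0)=0$, and $\Phi_c(\cdot,k)/(ik)$ is principal for $k\ne0$. Write $f_c=\operatorname{Re}(cu)+i\operatorname{Im}(c\tilde u)$ and $s=-i\bar a$. Then*
$$\partial_{\bar k}u=s\bar u,\qquad\partial_{\bar k}\tilde u=-s\bar{\tilde u},\qquad u=1+ikU+O(|k|^2),\qquad\tilde u=1+ikV+O(|k|^2),\tag{5}$$
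*the expansions being locally uniform in $z$, and*
$$|s|\le1,\qquad\partial_{\bar k}b=-i|s|^2,\qquad k\,\overline{s(k)}=-\bar k\,s(-k).\tag{6}$$

*Proof.* A nonzero solution of the form $e^{ikz}O(1/z)$ would have negative winding number on large circles, contradicting (Q1). This gives uniqueness. By (4) it also shows that $\mathrm{Id}-\mathcal E_kT$ is injective. Since $\mathcal E_k$ is compact and real-analytic in $k$, existence and analyticity follow. For $c\ne0$ the winding number is zero, so $f_c$ has no zeros. Then $\Phi_c=ikz+O(1/z)$ is quasiregular of degree one, hence quasiconformal.

The $\sigma$-holomorphic map $\partial_{k_1}f_c+\partial_{k_2}f_{ic}$ equals $e^{ikz}(2ia\bar c+O(1/z))$, so it is $f_{2ia\bar c}$. Its real and imaginary parts give the two equations in (5). The expansions follow from $f_c(\cdot,0)=c$, $s(0)=0$ and $\partial_{k_1}f_c(\cdot,0)=f^{ic}$.

Write $f_c=cP+\bar cN$. As no $f_c$ with $c\ne0$ vanishes, $|N|<|P|$. Schwarz's lemma for $N/P=a/z+\cdots$ outside $\mathbb D$ gives $|s|\le1$. By (5), $\partial_{\bar k}P=sN$, and the coefficient of $1/z$ gives $\partial_{\bar k}b$. Finally, symmetry of $\sigma$ gives $\operatorname{Im}\oint f\,dg=0$ for $\sigma$-holomorphic $f,g$. With $f=f_c(\cdot,k)$ and $g=f_d(\cdot,-k)$ this reads
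$$\operatorname{Im}\,k\big[cd\,(b(k)+b(-k))+c\bar d\,a(-k)+\bar cd\,a(k)\big]=0$$
for all $c,d$. Hence $ka(k)=\overline{ka(-k)}$, which is the last identity. ∎

The dual conductivity $\sigma^*=\sigma/\det\sigma\in\Gamma_K$ has exponential solutions $-if_{ic}$. It therefore has the same family of maps $\Phi_c$, while $(u,U,s)$ are replaced by $(\tilde u,V,-s)$.

### 3.2 Localization of zero-free solutions

Call $\psi$ *admissible* if it is a continuous zero-free solution of $\partial_{\bar k}\psi=s\bar\psi$ on $|k|\le R$ with $\psi(0)=1$. Logarithms are taken to be continuous and zero at $k=0$. Each $u(z,\cdot)$ is admissible. We shall show that every admissible $\psi$ of exponential growth is close to one of these at moderate frequencies.

Define real-linear maps $L_z(\alpha+i\beta)=\alpha u(z,k)+\beta i\tilde u(z,k)$. For $k\ne0$, the set $Z(k)$ below consists of the points that $\psi$ imitates at frequency $k$:
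$$D_z(k)=\log\big(L_z^{-1}\psi(k)\big),\qquad Z(k)=\{z:D_z(k)=0\}.$$
Indeed $\psi(k)=u(z,k)$ for $z\in Z(k)$.

Both $u$ and $i\tilde u$ solve the equation for $\psi$. So $\mathfrak c=L_z^{-1}\psi$ satisfies
$$(u+\tilde u)\,\partial_{\bar k}\mathfrak c+(u-\tilde u)\,\overline{\partial_k\mathfrak c}=0 .\tag{7}$$
Since $|u-\tilde u|=2|N|<2|P|=|u+\tilde u|$, the function $D_z$ is locally quasiregular in $k$. We have no uniform bound on its distortion, and will use only (Q1).

For each $z,z',k$ there are unit numbers $c,c'$ such that
$$D_z=\log\psi-\Phi_c(z),\qquad D_z-D_{z'}=\Phi_{c'}(z')-\Phi_{c'}(z).\tag{8}$$
To see this, let $Bx=\alpha x+\beta\bar x$ with $|\beta|<|\alpha|$. The ratios $Bx/x$ fill the circle with centre $\alpha$ and radius $|\beta|$, which does not enclose $0$. The transpose of $B$ for the form $\operatorname{Re}(xx')$ gives the same circle. Now $L_z$ is the transpose of $A_z:c\mapsto f_c(z)$, and $L_z^{-1}L_{z'}$ is the transpose of $A_{z'}A_z^{-1}$. This gives (8), the branches agreeing by continuity from $k=0$. The same circle shows that
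$$|\operatorname{Im}(\Phi_c-\Phi_{c'})|<\pi\quad\text{for all }c,c'.\tag{9}$$

We record two consequences.

*A maximum principle.* By (8), $D_z(k)=-ikz+O(1)$ as $z\to\infty$, so $Z(k)\neq\emptyset$. Suppose that $Z(k)$ lies in a closed disc $B$ for all $k$ on a Jordan curve around $0$. For $z\notin B$, the winding number of $D_z$ on the curve does not depend on $z$, so it equals $1$. Thus $k=0$ is the only zero of $D_z$ inside. Hence $Z(k)\subset B$ for all $k\ne0$ inside the curve.

*A local frequency.* For $z_0\ne z_1$, let $\kappa(k)=\log\big(L_{z_0}^{-1}u(z_1,k)\big)$. By (8), $\kappa=\Phi_c(z_1)-\Phi_c(z_0)$ for some $c=c(k)$. By (Q3), $\kappa$ is proper and vanishes only at $0$. Moving $z_1$ far away shows that its degree is one. By (Q1), $\kappa$ is an orientation-preserving homeomorphism of $\mathbb C$. By (Q2), $|\Phi_c(z_1)-\Phi_c(z_0)|$ is comparable to the oscillation of $\operatorname{Im}\Phi_c$ on $B(z_0,|z_1-z_0|)$. So (9) gives
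$$1+|\Phi_c(z_1,k)-\Phi_c(z_0,k)|\asymp1+|\kappa(k)|\quad\text{for every }c.\tag{10}$$
The *local frequency of the disc* $B(z_0,r)$ is $\kappa$ with $z_1=z_0+r$.

The next lemma says that any long range of frequencies contains a scale at which all exponential solutions see a single conformal structure. It is proved in the Appendix.

**Lemma 6.** *Let $\sigma_n\in\mathcal M_K$, $\tau_n\ge1$ and $\Theta_n\to\infty$. After passing to a subsequence, there are $t_n\ge\tau_n$ with $t_n\to\infty$ and $\Theta_n\tau_n/t_n\to\infty$, and a $K$-quasiconformal map $F$ fixing $0$ and $1$, with the following property. Whenever $\Phi_n$ are $K$-quasiconformal maps of $\mathbb C$ with $\exp\Phi_n$ $\sigma_n$-holomorphic and $\Phi_n(1)-\Phi_n(0)=O(t_n)$,*
$$\Phi_n-\Phi_n(0)=(\Phi_n(1)-\Phi_n(0))\,F+o(t_n)\quad\text{locally uniformly}.$$

**Lemma 7 (Schwarz lemma).** *There is $\Theta=\Theta(K)$ with the following property. Let $B$ be a closed disc with local frequency $\kappa$, and let $\tau\ge1$. Suppose that $\{|\kappa|\le\Theta\tau\}\subset\{|k|<R\}$, and that $Z(k)\subset B$ whenever $0<|\kappa(k)|\le\Theta\tau$. Then one closed disc of half the radius contains $Z(k)$ whenever $0<|\kappa(k)|\le\tau$.*

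*Proof.* Suppose this fails for a sequence with $\Theta_n\to\infty$. Rescale $z$ so that $B=\overline{\mathbb D}$, and take $t_n$ and $F$ from Lemma 6. Use $\xi=\kappa(k)/t_n$ as the frequency variable and set $d_n(z,\xi)=D_z(k)/t_n$. The range of $\xi$ exhausts $\mathbb C$, and each $d_n(z,\cdot)$ obeys the argument principle.

For bounded $\xi$, (10) and Lemma 6 give $\Phi_c(z)-\Phi_c(0)=\kappa_cF(z)+o(t_n)$ with $\kappa_c=\Phi_c(1)-\Phi_c(0)$. The error is uniform in $c$ and $\xi$, because the sequence in Lemma 6 is arbitrary. Applying (9) at the points where $F=0,1,i$ shows that $\kappa_c=\kappa+o(t_n)$ for all $c$. So (8) gives, locally uniformly in $(z,\xi)$,
$$d_n(z,\xi)=d_n(0,\xi)-\xi F(z)+o(1).\tag{11}$$
Taking $z\in Z(k)$ gives $|d_n(0,\xi)|\le C_1|\xi|+o(1)$, where $C_1=\max_{\overline{\mathbb D}}|F|$.

*Compactness.* Let $z$ range over a compact set on which $|F|\ge C_1+1$, and fix a disc $|\xi|\le\ell$. By (11), on a sufficiently large circle $d_n(z,\cdot)$ winds once around each value it takes in that disc. So it is injective on the disc for large $n$.

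Now let $\xi_1,\xi_2$ lie in the disc with $|\xi_1-\xi_2|\ge\delta$. Let $\Delta_n(z)$ be the difference quotient of $d_n(z,\cdot)$ between these points. Then $\Delta_n(0)$ is bounded, and $\Delta_n(z)=\Delta_n(0)-F(z)+o(1)$. By a degree argument, $\Delta_n$ vanishes at some $z$ with $|F(z)-\Delta_n(0)|\le1$. Injectivity forces $|\Delta_n(0)|\le C_1+2$ for $n\ge n(\ell,\delta)$. Hence a subsequence of $d_n(0,\cdot)$ converges locally uniformly to a Lipschitz function $d$ with $|d(\xi)|\le C_1|\xi|$.

*The limit is holomorphic.* Suppose that $d$ is differentiable at $\xi_0$ with $\bar\partial d(\xi_0)\ne0$. Choose $z$ with $F(z)=\partial d(\xi_0)$. On a small circle about $\xi_0$, the function $d(\xi)-\xi F(z)$ winds $-1$ times around its value at $\xi_0$. By (11), so does $d_n(z,\cdot)$ for large $n$, which is impossible. Therefore $d$ is entire, and Liouville's theorem gives $d=w_0\xi$.

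For $|\xi|=1$ and $z\in Z(k)$, (11) now gives $F(z)=w_0+o(1)$. So these sets $Z(k)$ lie in $\overline B(F^{-1}(w_0),1/2)$ for large $n$. The maximum principle extends this to $0<|\kappa|\le t_n$. Since $t_n\ge\tau_n$, this is a contradiction. ∎

**Proposition 8.** *(a) Let $\psi$ be admissible, with $|\log\psi-ikw|\le4R$ on $|k|=R$ for some $w$. Then there is $z_\psi$ with $|z_\psi-w|\le C$ and*
$$Z(k)\subset\overline B(z_\psi,CR^{-\theta})\qquad\text{for }0<|k|\le\sqrt R.$$
*(b) Let $\psi'$ be another such function, for $\sigma$ or for $\sigma^*$, with $|\arg\psi-\arg\psi'|\le C_0$. Then $|z_\psi-z_{\psi'}|\le C(C_0)R^{-\theta}$.*

*Proof.* (a) By (8) and (Q3), $Z(k)\subset B_0=\overline B(w,7)$ for $|k|=R$, and hence for $0<|k|\le R$. We construct discs $B_j$ of radius $7\cdot2^{-j}$, with local frequencies $\kappa_j$, such that
$$0<|\kappa_j(k)|\le\tau_j:=R\,\Theta_1^{-j-1}\quad\Longrightarrow\quad |k|<R\ \text{ and }\ Z(k)\subset B_j .$$
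For large $\Theta_1=\Theta_1(K)$ this holds at $j=0$, since $|\kappa_0|\ge|k|/C$. Given $B_j$, Lemma 7 with $\tau=\tau_j/\Theta$ yields $B_{j+1}$. This disc meets $B_j$, so (Q2) and (10) give $|\kappa_j|\le C(1+|\kappa_{j+1}|)$. If $\Theta_1\ge2C\Theta$, the induction continues as long as $\tau_{j+1}\ge1$.

By (Q3), $|\kappa_j|\le C|k|$ for all $j$. Stop at the last $j$ with $\tau_j\ge C\sqrt R$. Then $2^{-j}\le CR^{-\theta}$. For bounded $R$ the claim is trivial.

(b) Let $r=CR^{-\theta}$ be the radius in (a), and suppose that $\vartheta=|z_\psi-z_{\psi'}|>r$. Let $\kappa$ belong to the pair $z_\psi,z_{\psi'}$. Choose $|k|=\sqrt R$ so that $\kappa(k)=\Phi_c(z_{\psi'})-\Phi_c(z_\psi)$ is purely imaginary. Take $z,z'$ in the sets $Z(k)$ of $\psi,\psi'$. By (8) and (9),
$$|\operatorname{Im}(\Phi_c(z')-\Phi_c(z))|\le C_0+2\pi.$$
By (Q2), the left side is at least $\big(1-C(r/\vartheta)^{1/K}\big)|\kappa|$. So either $\vartheta\le Cr$ or $|\kappa|\le2(C_0+2\pi)$. In the second case (Q3) gives $\vartheta\le C(C_0)R^{-1/(2K)}$. ∎

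### 3.3 Truncation error

We prove Theorem 2. Let $|a|\le2$ be supported in $|k|\le R$. If $\partial_{\bar k}v=a\bar v+g$, with $g$ supported in that disc and $v(\infty)=0$, then
$$v=e^{\mathcal C\tilde a}\,\mathcal C\big(e^{-\mathcal C\tilde a}g\big),\qquad\tilde a=a\bar v/v,\qquad|\mathcal C\tilde a|\le2R\|a\|_\infty .\tag{12}$$
So the compact operator $\mathcal K_am=\mathcal C(a\bar m)$ on $L^2(|k|<R)$ satisfies $\|(\mathrm{Id}-\mathcal K_a)^{-1}\|\le e^{CR}$. Thus (3) has unique solutions, and they are smooth in $w$.

In the same way, every bounded solution of $\partial_{\bar k}m=a_w\bar m$ has the form $m(\infty)e^{\mathcal C\tilde a}$ with $|\tilde a|\le|a_w|$. Hence nontrivial real combinations of $\psi_w^+$ and $i\psi^-_w$ have no zeros once $m^\pm(w,0)$ are known to be real, and
$$|\log\psi_w^\pm-ikw|\le2\|\mathcal C\tilde a\|_\infty\le4R.\tag{13}$$

*The equation in $w$.* This step follows the usual D-bar formalism [9]. Let $\chi_j=e^{ikw}m_j$, $j=1,2$, where $m_j$ are bounded solutions of the plus equation in (3). By the symmetry in (6), $\partial_{\bar k}\big(\chi_1(k)\chi_2(-k)/k\big)$ is real for $k\neq0$. Stokes' theorem then gives
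$$\operatorname{Im}\,m_1(0)m_2(0)=\operatorname{Im}\,m_1(\infty)m_2(\infty).$$
Take $m_j\in\{m^+,im^-\}$. We find that $m^\pm(w,0)^2$ are real and $\operatorname{Re}\,m^+(w,0)m^-(w,0)=1$. Deforming $s$ to $0$ through $ts$ shows that $m^\pm(w,0)=e^{\pm h(w)}$ with $h$ real.

Put $p_\pm=e^{ikw}(m^+\pm m^-)/2$, so that $\partial_{\bar k}p_\pm=1_{|k|<R}\,s\,\overline{p_\mp}$. The pairs $(\partial_{\bar w}p_+,\partial_wp_-)$ and $(\bar\lambda p_-,\lambda p_+)$ solve this same system. For a suitable $\lambda(w)$ their difference is $e^{ikw}O(1/k)$, so it vanishes by (12). Setting $k=0$ gives $\lambda=\partial h$. Substituting into $\psi^\pm=e^{\mp h}(p_+\pm p_-)$, we get
$$\partial_w\psi^-=\gamma_R\,\partial_w\psi^+,\qquad\partial_{\bar w}\psi^-=-\gamma_R\,\partial_{\bar w}\psi^+.$$
Differentiating at $k=0$ gives $\nabla V_R=iJ\gamma_R\nabla U_R$.

*The uniform estimates.* The functions $\psi_w^+$ and $\psi_w^-$ are admissible for $\sigma$ and $\sigma^*$, and by (13) Proposition 8 applies to them. Letting $k\to0$ in $\psi_w^+(k)=u(z,k)$, $z\in Z(k)$, and using (5), we obtain
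$$|U^{-1}(U_R(w))-z_{\psi_w^+}|\le CR^{-\theta},\qquad|V^{-1}(V_R(w))-z_{\psi_w^-}|\le CR^{-\theta}.$$
This completes (a). Since $\psi_w^+$ and $i\psi^-_w$ are everywhere independent over $\mathbb R$, we have $|\arg\psi_w^+-\arg\psi_w^-|<\pi/2$. Proposition 8(b) now gives the first estimate in (b).

For the second, let $|w-w'|\le2/R$ and put
$$\vartheta=\arg\psi^+_{w'}-\arg\psi^+_w-\operatorname{Re}k(w'-w).$$
Expand $\psi^+_{w'}$ in the pair $\psi^+_w,i\psi_w^-$. As in (7), the coefficient $\mathfrak c$ is locally quasiregular and zero-free on $\mathbb C$, so $\arg\mathfrak c$ obeys the maximum principle. As in (9), $|\arg\mathfrak c-\vartheta|\le C$ for $|k|\le2R$. Also, $\vartheta$ is bounded and harmonic for $|k|>R$. Hence, with an absolute constant $\lambda<1$,
$$\operatorname*{osc}_{|k|\le2R}\vartheta\le\operatorname*{osc}_{|k|=2R}\vartheta+C\le\lambda\operatorname*{osc}_{|k|=R}\vartheta+C .$$
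So $|\vartheta|\le C$, and Proposition 8(b) applies again.

*Scalar conductivities.* Let $|k|=R$, and let $\gamma'$ be $\gamma$ mollified at scale $R^{-1/2}$. The function $g=\gamma'\operatorname{Re}f_c+i\operatorname{Im}f_c$ satisfies
$$|\log(g/c)-\Phi_c|\le C,\qquad\bar\partial g=(\gamma'-\gamma)\,\bar\partial\operatorname{Re}f_c+\operatorname{Re}f_c\,\bar\partial\gamma'.$$
Thus $|\bar\partial\log g|\le C\big(|\gamma-\gamma'||D\Phi_c|+R^{1/2}\big)1_{2\mathbb D}$. Since $\log(g/c)-ikz=\mathcal C\bar\partial\log g$, the $L^p$ bound in (Q2) and Hölder's inequality give
$$|\Phi_c-ikz|\le R\eta,\qquad\eta=C\big(R^{-1/2}+\omega_\gamma(R^{-1/2})\big)^\theta .$$
In particular $|b|\le R\eta$ on $|k|=R$. By (6) and Stokes' theorem, $\int_{|k|<R}|s|^2\le\pi R^2\eta$. As $|s|\le1$, the bound (13) improves to $C\|a_w\|_1^{1/2}\le CR\eta^{1/4}$.

By (8), $Z(k)\subset\overline B(w,C\eta^{1/4})$ on $|k|=R$, and therefore inside. Letting $k\to0$, and repeating the argument for $1/\gamma$, proves (c). ∎

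### 3.4 Encoding error

From now on $R$ is a large integer. A *circuit* is a sequence of $R^{O(1)}$ additions, multiplications and maxima, with constants independent of $\sigma$ and all values bounded by $\exp R^{O(1)}$.

A circuit can invert a positive definite matrix $H$ of dimension $R^{O(1)}$ with $\|H^{\pm1}\|\le\exp R^{O(1)}$, to accuracy $\exp(-R^{O(1)})$. Indeed, scale so that $H\le\mathrm{Id}$ and truncate
$$H^{-1}=\prod_{j\ge0}\big(\mathrm{Id}+(\mathrm{Id}-H)^{2^j}\big).$$
So circuits solve least-squares problems with such conditioning.

Let $N=R^3$, and let $P_N$ project $\mathcal A$ onto the polynomials of degree less than $N$.

**Lemma 9.** *With $M=\lceil CN\rceil$, a circuit computes $P_NTP_N$ from $\tilde{\mathsf R}_M(\sigma)$ with error $Ce^{-\theta N}$.*

*Proof.* Let $u_I$ be the potential for $\sigma=\mathrm{Id}$ and currents $I$, and put $\mathcal JI=2\partial u_I|_{\mathbb D}\in\mathcal A$. For $p\in\mathcal A$, let $v_p=\operatorname{Re}\mathcal C(\bar p1_{\mathbb D})$. Let $y_p$ be the harmonic function on $\Omega$ for which $v_p+y_p$ satisfies (1) with zero currents, and put $Yp=2\partial y_p|_{\mathbb D}$. The operators $\mathcal J$ and $Y$ do not depend on $\sigma$.

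The energy estimate bounds $\|\nabla y_p\|_{L^2(\Omega)}$ by the $H^1$ norm of $v_p$ in a fixed collar of $\partial\Omega$, uniformly in $M$. Hence $\|Y\|\le C$ and $\|Y-P_NYP_N\|\le Ce^{-\theta N}$.

*Factorization of the data.* The potential for $\sigma$ is $\operatorname{Re}(g+\mathcal C\omega_h)$, with $g$ holomorphic in $\Omega$ and $h=g'|_{\mathbb D}$. Outside $\mathbb D$ it equals $\operatorname{Re}g+v_p$, where $p=Th$. So $\operatorname{Re}g=u_I+y_p$ up to a constant, and $h=\mathcal JI+YTh$. Since $\Delta v_p=\nabla\cdot(2\bar p1_{\mathbb D})$, testing against the potentials $u_{I'}$ shows that the electrode voltages of $v_p+y_p$ are $2\mathcal J^*p$. Therefore
$$\tilde{\mathsf R}_M=2\mathcal J^*X\mathcal J,\qquad X=T(\mathrm{Id}-YT)^{-1},\qquad T=X(\mathrm{Id}+YX)^{-1},\tag{14}$$
provided that $\mathrm{Id}-YT$ is invertible.

To check this, take any $h\in\mathcal A$ and put $p=Th$, $e=h-Yp$. Let $g$ be holomorphic with real part $y_p$. Then $f=g+\mathcal C\omega_h$ satisfies $\bar\partial f-\mathcal B\partial f=\mathcal Be$, so
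$$|\nabla\operatorname{Im}f-J\sigma\nabla\operatorname{Re}f|\le C|e|1_{\mathbb D}.$$
Also $\operatorname{Re}f$ satisfies (1) with zero currents. The energy estimate gives $\|Df\|_{L^2(\Omega)}\le C\|e\|$, whence $\|p\|+\|h\|\le C\|e\|$. As $YT$ is compact, $\mathrm{Id}-YT$ is invertible. Both it and its inverse $\mathrm{Id}+YX$ have norm at most $C$.

*Choice of currents.* Let $v$ be a harmonic polynomial of degree at most $2N$, and let $I_m$ be its flux through the $m$-th arc. Then $\partial_\nu(u_I-v)$ has mean zero on each arc. By (1), its $L^2$ norm is at most $C(\sqrt N\|\nabla v\|+\|\nabla u_I\|)$, with norms taken in $L^2(\Omega)$. Green's formula and the $H^{1/2}$ Poincaré inequality on the arcs give
$$\|\nabla(u_I-v)\|\le CM^{-1/2}\big(\sqrt N\|\nabla v\|+\|\nabla u_I\|\big).$$
For $M\ge CN$ this implies $\|\nabla(u_I-v)\|\le\frac12\|\nabla v\|$. So the part of $u_I$ of degree at most $2N$ can be prescribed, with comparable total energy.

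For $e\in P_N\mathcal A$, prescribe this part to be $\operatorname{Re}\int e\,dz$, whose energy norm is at most $\varrho^N\|e\|$. Call the resulting currents $\Xi e$. The terms of higher degree shrink by $\varrho^{-2N}$ on $\mathbb D$. Hence
$$\|\mathcal J\Xi e-e\|\le C\varrho^{-N}\|e\|,\qquad\|\Xi\|\le e^{CN}.$$
Thus $X_N=\frac12\Xi^*\tilde{\mathsf R}_M\Xi$ is within $Ce^{-\theta N}$ of $P_NXP_N$. By (14), the matrix $X_N(\mathrm{Id}+P_NYP_NX_N)^{-1}$ is the required approximation. ∎

### 3.5 Approximator error

Equation (3) may be exponentially ill-conditioned, so it must be solved with exponential accuracy. The following lemma, proved in the Appendix, makes this possible.

**Lemma 10.** *Let $|k|\le2R$.*

*(a) If $f\in H^1_{\rm loc}$ satisfies $\bar\partial f-\mathcal B\partial f=e\in L^2(\mathbb D)$ and $f=e^{ikz}(\beta/z+O(z^{-2}))$, then $|\beta|\le e^{CR}\|e\|_2$.*

*(b) The $n$-th derivative of $s$ at $k$ in any real direction is bounded by $n!\,(CR)^{n+1}$.*

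**Lemma 11.** *For each $w$ in a fixed bounded set, a circuit computes $U_R(w)$ and $V_R(w)$ from $\tilde{\mathsf R}_M(\sigma)$ with error at most $1/R$.*

*Proof.* Put $\delta=e^{-R^2}$.

*Step 1: values of $s$.* Let $|k|\le2R$ and $\tau=e^{-\theta N}$. By Cauchy's estimates, truncating $\mathcal E_k$ and $e^{ikz}$ with $P_N$ changes them by at most $e^{CR}\tau$. So Lemma 9 gives the residual $h-\mathcal E_kTh-ikce^{ikz}$ for $h\in P_N\mathcal A$, with error $e^{CR}\tau(1+\|h\|)$.

Minimize the squared computed residual plus $\tau^2\|h\|^2$. The exact solution has norm at most $e^{CR}$, by Lemma 5 and Caccioppoli's inequality, and its tail is at most $e^{CR}\tau$. Comparing with its truncation, we see that the minimizer has norm at most $e^{CR}$ and true residual at most $e^{CR}\tau$. By (4) and Lemma 10(a), it yields $bc+a\bar c$ with error $e^{CR}\tau$. Taking $c=1,i$ gives $s(k)$.

*Step 2: a polynomial coefficient.* By Lemma 10(b), on each horizontal or vertical segment of $[-R,R]^2$ the function $se^{-2i\operatorname{Re}(kw)}$ extends holomorphically to a neighbourhood of width $1/(CR)$, with bound $CR$. Tensor Chebyshev interpolation of degree $n=R^5$ therefore has error at most $R^Ce^{-\theta n/R^2}$. Interpolating the computed values gives a polynomial $a$ with $|a-a_w|\le\delta$ on $|k|<R$. By (12), $m=(\mathrm{Id}-\mathcal K_{\pm a})^{-1}1$ is within $e^{CR}\delta$ of $m^\pm$ in $L^2(|k|<R)$.

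*Step 3: a polynomial solution.* Write $\mathcal K=\mathcal K_{\pm a}$. On the disc,
$$\mathcal C(k^j\bar k^l)=\frac{k^j\bar k^{l+1}-1_{j>l}R^{2l+2}k^{j-l-1}}{l+1}.$$
So $\mathcal K$ and $\mathcal K^*$ preserve polynomials and raise degrees by $O(n)$.

Since $\mathcal C$ gains one derivative, its $j$-th singular value on the disc is at most $CRj^{-1/2}$. Thus $H=\mathrm{Id}-(\mathrm{Id}-\mathcal K)^*(\mathrm{Id}-\mathcal K)$ has at most $CR^4$ eigenvalues $\lambda_j$ outside $[-\frac12,\frac12]$. They satisfy $1-\lambda_j\ge e^{-CR}$ and $|\lambda_j|\le CR^2$. The polynomial
$$\phi(x)=x^{R^6}\prod_j\frac{x-\lambda_j}{1-\lambda_j}$$
has $\phi(1)=1$ and $\|\phi(H)\|\le\delta$. Hence
$$m-\phi(H)m=\frac{1-\phi(H)}{1-H}\,(\mathrm{Id}-\mathcal K)^*1$$
is a polynomial of degree at most $CR^{11}$ within $e^{CR}\delta$ of $m$.

The circuit minimizes $\|(\mathrm{Id}-\mathcal K)x-1\|_2$ over polynomials $x$ of that degree. In an orthonormal basis the normal matrix is quadratic in the coefficients of $a$, and both it and its inverse have norm at most $e^{CR}$. This gives $m^\pm$ with $L^2$ error $e^{CR}\delta$.

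*Step 4: values at the origin.* By (3) and interior estimates, $m^\pm$ has $C^2$ norm at most $e^{CR}$ on $|k|\le1$. Put $t=\delta^{1/3}$. The means of $m^\pm$ and $2\bar km^\pm/t^2$ over $|k|<t$ give $m^\pm(w,0)$ and $\partial_km^\pm(w,0)$ with error $e^{CR}t$. Finally, $U_R$ and $V_R$ equal $w-i\,m^\mp(w,0)\,\partial_km^\pm(w,0)$. ∎

### 3.6 Reconstruction error

Apply Lemma 11 at the points $w_j$ of a grid of spacing $1/R$ in a large fixed disc. Let $y_j$ and $v_j$ be the computed values of $U_R$ and $V_R$.

*The general case.* Since $U_R$ is continuous and $|U_R-w|\le C$, every $y\in Q_0$ equals $U_R(w)$ for some $w$ in the disc. By Theorem 2(b), with $\eta=CR^{-\theta}$,
$$|v_j-G_\sigma(y_j)|\le\eta,\qquad\min_j|y-y_j|\le\eta\quad(y\in Q_0).$$
For each of the two real components, define
$$\widehat G(y)=\min_j\big(v_j+\eta^{-1/2}|y-y_j|_1\big).$$
By (2), $|\widehat G-G_\sigma|\le CR^{-\theta}$ on $Q_0$. The nearest $y_j$ gives the upper bound. For the lower bound, the penalty exceeds the variation of $G_\sigma$ unless $|y-y_j|\le C\eta^{1/2}$.

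Let the coefficients $\beta_j$ be the values of $\widehat G$ at the nodes of a uniform triangulation of mesh $1/R$, and let $\tau_j$ be the hat functions. A circuit computes the $\beta_j$, and by (2),
$$\Big\|\sum\beta_j\tau_j-G_\sigma\Big\|_{L^\infty(Q_0)}\le CR^{-\theta}.\tag{15}$$

*The scalar case.* Here constants may depend on $A$ and $\nu$. The principal solution $f^1$ has components $U_1=\operatorname{Re}U$ and $V_2=\operatorname{Im}V$, and $\gamma=|\nabla V_2|_1/|\nabla U_1|_1$ a.e. Subtracting the Beltrami equations for $f^1$ and its translate, and using (Q2), gives
$$\|Df^1(\cdot+h)-Df^1\|_2\le C|h|^\theta.$$
So difference quotients of step $t$ approximate $Df^1$ within $Ct^\theta$ in $L^2$.

By Theorem 2(c), the quotients formed from $y_j,v_j$ at a node adjacent to $x$ differ from the exact quotients at $x$ by at most $CR^{-\theta}/t$. Take $t$ to be a multiple of $1/R$ comparable to a small power of $1/R$. The total gradient error $e(x)$ then satisfies $\|e\|_{L^2(\Omega)}\le CR^{-\theta}$.

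Let $\beta_j$ be the ratio of the $\ell^1$ norms of the two computed gradients, with the denominator raised to at least $1/R$ and the result clipped to $[K^{-1},K]$. Then
$$\Big|\sum\beta_j\tau_j-\gamma\Big|\le C\min\Big(1,\frac{e+1/R}{|\nabla U_1|}\Big).$$
The set $\{x\in\Omega:|\nabla U_1|<\lambda\}$ has image of area $O(\lambda^2)$ under $f^1$. By (Q2) for the inverse map, its own area is $O(\lambda^\theta)$. Hence
$$\Big\|\sum\beta_j\tau_j-\gamma\Big\|_{L^2(\Omega)}\le CR^{-\theta}.\tag{16}$$

## 4 Network Architecture

*Proof of Theorem 1.* Choose $R$ to be a power of two of order $\varepsilon^{-1/\theta}$, so that (15) or (16) is at most $\varepsilon/2$. The trunk network outputs the hat functions. Each is the positive part of a minimum of six affine functions, so ReLU units represent it exactly.

The branch network follows the circuit of Sections 3.4–3.6. Let this circuit have $n=R^{O(1)}$ gates and values bounded by $B=\exp R^{O(1)}$. Sums and maxima are exact. A product can be approximated within $\delta$ by $O(\log(B/\delta))$ ReLU units [30, Proposition 3].

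Round all constants to dyadic numbers. Errors of size $\delta$ in the inputs, constants and gates change the outputs by at most $(CB)^n\delta$, as long as this quantity is below $1$. So $\delta=\exp(-R^C)$ suffices. This gives both the size bound and the noise tolerance. ∎

**Corollary 3.** *Let $M$ and $S=\varepsilon^{-C}$ be as in Theorem 1(a). Draw $n$ independent pairs $(\tilde{\mathsf R}_M(\sigma),G_\sigma)$ from any distribution on $\Gamma_K$, where*
$$n\ge\eta^{-1}\big(CS^2+\log(1/\delta)\big).$$
*Some DeepONet of size at most $S$ fits all the pairs within $\varepsilon$. With probability at least $1-\delta$, every such network has error at most $\varepsilon$ outside a set of conductivities of probability $\eta$.*

*Proof.* Existence is Theorem 1. There are at most $e^{CS^2}$ networks of size at most $S$. One that fails with probability greater than $\eta$ fits the sample with probability at most $e^{-\eta n}$. A union bound finishes the proof. ∎

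**Proposition 4.** *Every reconstruction of $G_\sigma$ from $\tilde{\mathsf R}_M(\sigma)$ has worst-case error at least $1/(CM)$ on $\Gamma_K$.*

*Proof.* Place $M^2+1$ disjoint discs $B(x_j,h)$ in $\mathbb D$, with $h\asymp1/M$. Fix a small nonzero bump $\chi\in C_c^\infty(\mathbb D)$. For $|t|_\infty=1$ put
$$\phi_t=\sum_j t_jh^2\chi\big((x-x_j)/h\big),\qquad\sigma_t=\mathrm{Id}+\operatorname{adj}D^2\phi_t\in\Gamma_K.$$
This field is divergence-free, so $U=z$ and $G_{\sigma_t}=z+\nabla\phi_t$. By the Borsuk–Ulam theorem, $\sigma_t$ and $\sigma_{-t}$ have the same data for some $t$. Their targets differ by $2h\|\nabla\chi\|_\infty$. ∎

## 5 Conclusion

In the plane, ellipticity alone is enough for EIT to be inverted by a DeepONet of polynomial size and learned from polynomially many examples. The exponential ill-posedness affects only the precision required of the data. The reason is Lemma 7: a fixed factor in frequency halves the uncertainty in position, however rough the medium is.

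Several questions remain. The exponents come from a compactness argument and are not explicit. Theorem 2 gives convergence of the potentials and currents of $\gamma_R$, and we do not claim that $\gamma_R$ itself converges in $L^p$. Corollary 3 concerns networks that fit the sample, and does not say that gradient descent finds one.

## 6 Appendix

### Proof of Lemma 6

*Step 1: choice of scale.* For a square $Q$, define the symmetric matrix $\sigma(Q)$ by
$$\xi\cdot\sigma(Q)\xi=\min\Big\{\frac1{|Q|}\int_Q\sigma\nabla v\cdot\nabla v:\ v=\xi\cdot x\text{ on }\partial Q\Big\}.$$
It lies between the harmonic and arithmetic means of $\sigma$ on $Q$, and it is continuous under H-convergence. Gluing minimizers shows that it is at most the average of $\sigma(Q')$ over any partition into squares $Q'$.

Let $\sigma^{(j)}$ equal $\sigma_n(Q)$ on each dyadic square of side $2^{-j}$, and put $X_j=\xi\cdot\sigma^{(j)}\xi$. Choose integers $m=m_n\to\infty$ with $m^416^m/\log\Theta_n\to0$, and integrate over $[-m,m]^2$. For $l\ge j\ge0$ we have $\int X_j(X_l-X_j)\ge0$, so
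$$\int(X_l-X_j)^2\le\int X_l^2-\int X_j^2 .$$
The sum of $\int X_j^2$ over $\xi\in\{1,i,1+i\}$ increases with $j$ and is at most $Cm^2$. By the pigeonhole principle there is $j$ with $\tau_n\le2^j$, $2^{j+2m}\le\Theta_n\tau_n$ and
$$16^m\int\sum_{l=j}^{j+2m}|\sigma^{(l)}-\sigma^{(j)}|^2\longrightarrow0 .$$

Put $t_n=2^{j+m}$. The integrand is constant on squares of side $2^{-j-2m}$. So there is an exceptional set, whose measure in every disc tends to zero, outside which two things hold. The integrand is uniformly $o(1)$ on the level-$j$ square containing $x$, and $x$ is at distance at least $m/t_n$ from the boundary of that square.

Let $x_n$ be non-exceptional. Along a subsequence, $\sigma^{(j)}(x_n)$ tends to a matrix $\bar\sigma$, and $\sigma_n(x_n+\cdot/t_n)$ H-converges to some $\sigma_\infty$. Then $\sigma_\infty(Q)=\bar\sigma$ for all squares of side at most one in a translated dyadic grid. By the mean bounds and Lebesgue differentiation, $\sigma_\infty\equiv\bar\sigma$.

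Let $\mu_n$ be the Beltrami coefficient of the conformal class of $\sigma^{(j)}$. Let $F_n$ be the quasiconformal solution of $\bar\partial F_n=\mu_n\partial F_n$ fixing $0$ and $1$. Pass to a subsequence with $F_n\to F$.

*Step 2: behaviour at the scale of a wavelength.* Put $\Psi_n=(\Phi_n-\Phi_n(0))/t_n$. These maps are equicontinuous and bounded in $W^{1,p}_{\rm loc}$. For fixed $\ell\ge1$, let $\Psi_n^\ell(x)$ be the mean of $\Psi_n$ over $B(x,\ell/t_n)$, and put
$$g_n=\bar\partial\Psi^\ell_n-\mu_n\partial\Psi_n^\ell .$$

Take non-exceptional points $x_n$ at which the means of $|D\Psi_n|^2$ over these discs stay bounded. Consider the maps $\Phi_n(x_n+y/t_n)$. After subtracting constants in $\mathbb R+2\pi i\mathbb Z$, a subsequence converges to a map $\Phi$ that is constant or quasiconformal. By H-convergence, $e^\Phi$ is $\bar\sigma$-holomorphic.

Hence $h=\sqrt{\det\bar\sigma}\operatorname{Re}e^\Phi+i\operatorname{Im}e^\Phi$ is a zero-free entire function of $\zeta=y+\mu\bar y$, where $\mu=\lim\mu_n(x_n)$. It satisfies $|\log h-\Phi|\le C$. So $\log h$ is constant or proper of degree one, and is therefore affine in $\zeta$. By Stokes' theorem, the mean of $\bar\partial\Phi-\mu\partial\Phi$ over $B(0,\ell)$ is $O(1/\ell)$. This proves
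$$\limsup|g_n(x_n)|\le C/\ell.$$

In a fixed disc $B$, the points where the mean of $|D\Psi_n|^2$ exceeds $\Lambda$ have measure $O(1/\Lambda)$. Also $g_n$ is bounded in $L^p(B)$ with $p>2$. It follows that $\limsup\|g_n\|_{L^2(B)}\le C|B|^{1/2}/\ell$.

*Step 3: conclusion.* Let $\ell=\ell_n\to\infty$ slowly enough that $g_n\to0$ in $L^2_{\rm loc}$ and $\ell_n/t_n\to0$. Let $\Psi$ be any subsequential limit of $\Psi_n$. On a disc $B$, subtract from $\Psi_n^{\ell_n}$ the function
$$\mathcal C(\mathrm{Id}-1_B\mu_n\mathcal S)^{-1}(1_Bg_n),$$
which tends to zero in $H^1(B)$. The result solves the Beltrami equation of $F_n$, so it is a holomorphic function of $F_n$. It converges to $\Psi$ in $L^2(B)$, and hence locally uniformly.

Thus $\Psi\circ F^{-1}$ is entire. It is injective or constant, so $\Psi=\Psi(1)F$. ∎

### Proof of Lemma 10

Let $L=C_2R$ with $C_2$ large. On the circle $|z|=L$, use the norm $\|m\|^2=\sum\max(1,|n|)|m_n|^2$, where $m_n$ are the Fourier coefficients. Let $m_+$ and $m_-$ be the parts with $n\ge0$ and $n<0$. We claim that if $\bar\partial f-\mathcal B\partial f=e\in L^2(\mathbb D)$, then $m=e^{-ikz}f$ satisfies
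$$\|m_-\|\le2\|m_+\|+e^{CR}\|e\|_2 .\tag{17}$$

Write $f=A_z\mathfrak c(z)$, where $A_zc=f_c(z,k)$. Since $A_z$ is $W^{1,p}_{\rm loc}$ with $p>2$, we have $\mathfrak c\in H^1_{\rm loc}$. The maps $f_c$ solve the homogeneous equation, so the real-linear map $A_zD\mathfrak c:x\mapsto\alpha x+\alpha'\bar x$ satisfies $\alpha'=\mathcal B\alpha+e$. Its determinant is therefore at least $-|e|^2/(1-q^2)$. On $\mathbb D$ we have $\det A_z\ge\min_{|c|=1}|f_c|^2\ge e^{-CR}$. Hence
$$\pi\sum n|\mathfrak c_n|^2=\int_{|z|<L}\det D\mathfrak c\ge-e^{CR}\|e\|_2^2 ,$$
which gives $\|\mathfrak c_-\|\le\|\mathfrak c_+\|+e^{CR}\|e\|_2$.

By (Q3), $e^{-ikz}A_z=\mathrm{Id}+O(R/|z|)$ for $|z|\ge R$, with holomorphic coefficients. So $\|m-\mathfrak c\|\le\|\mathfrak c\|/10$ when $C_2$ is large, and (17) follows. Part (a) is the case $m_+=0$.

For (b), fix a unit direction $v$ and expand in the real variable $t$:
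$$e^{-i(k+tv)z}f_c(z,k+tv)=\sum_n m^{(n)}t^n.$$
Then $\|m^{(0)}\|\le C$, and $m^{(n)}_+=0$ for $n\ge1$. The Taylor coefficients of $f_c$ are $\sigma$-holomorphic. So (17) applies with $e=0$ to $m^{(n)}+r_n$, where
$$r_n=\sum_{j<n}\frac{(ivz)^{n-j}}{(n-j)!}\,m^{(j)}.$$
This gives
$$\|m^{(n)}\|\le3\|r_n\|\le3\sum_{j<n}\frac{(2L)^{n-j}}{(n-j)!}\|m^{(j)}\| .$$
Since $3(e^{1/5}-1)<1$, induction yields $\|m^{(n)}\|\le C(10L)^n$. Reading off the coefficient of $1/z$ for $c=1,i$ proves (b). ∎
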